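\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Parsimony of natural interpolation on distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Choquet integral on a finite distributive lattice has one linear piece for
each of the $e$ maximal chains of the lattice. We compare it with all piecewise
linear interpolators that have nonnegative weights and reproduce affine
functions. We prove that such an interpolator has at least $e$ pieces if it
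preserves monotonicity. Equality holds only for the Choquet integral, up to
reversing direct factors of the lattice.

If neither monotonicity nor continuity is required, the least number of pieces
is $\sqrt e$, up to a factor exponential in the number $n$ of join-irreducible
elements. The proof partitions the linear extensions of an arbitrary $n$-element
poset into at most $64^n$ classes of a simple recursive form. For products of
chains, the same order is reached by a continuous interpolator.

Both counts carry over to bipolar extensions that are regular mosaics.

\medskip\noindent
{\bf Keywords:} Choquet integral, interpolation, distributive lattice, order
polytope, linear extension, dissection
\end{abstract}

\section{Introduction}
In decision making, a capacity records the scores of finitely many prototypical
options, and the Choquet integral \cite{cho53} extends these scores to all other
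options. Its formula is the one used by Lov\'asz \cite{lov83} to extend a set
function to the cube, and it has been studied as an interpolation rule by
Marichal \cite{mar02} and Grabisch \cite{gra04}. Building on Koshevoy
\cite{kos98}, Grabisch and Labreuche \cite{grla08} turned this into a
definition. On a distributive lattice, and on suitable bipolar extensions of it,
they take as Choquet integral the linear interpolation over the natural
triangulation, on the grounds that it is parsimonious.

This leaves open in what sense the natural triangulation is the right choice. It
uses $n+1$ vertices at a typical point of an $n$-dimensional domain, but so does
every triangulation. It does not minimize the number of linear pieces either,
since the 3-cube can be cut into five tetrahedra instead of six. It does preserve
monotonicity, as any aggregation rule should (see also Gupta et al.\
\cite{gup16}), but so do many other rules, for instance those derived from
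copulas by Koles\'arov\'a \cite{kol02}.

The number of pieces has been studied mainly for the cube, under the name of
simplexity, beginning with Mara \cite{mar76}. Lower bounds of order
$2^{O(n)}\sqrt{n!}$ come from Hadamard's inequality, and were sharpened by Smith
\cite{smi00} and Glazyrin \cite{gla12}. Improving on Haiman \cite{hai91}, Orden
and Santos \cite{orsa03} gave triangulations with $O(0.816^n n!)$ simplices.
Seacrest and Su \cite{sesu} obtained lower bounds for products of simplices.
Brandts et al.\ \cite{bra13} classified the nonobtuse triangulations of the cube
without additional vertices, which is the closest precedent we know for our
uniqueness statement.

We treat all finite distributive lattices, and all piecewise linear interpolators
that have nonnegative weights and reproduce affine functions. The regions of
linearity may be arbitrary polytopes, and any number of vertices may be used at a
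point. Let the lattice have $n$ join-irreducible elements and $e$ maximal chains.
Our first result (Theorem~\ref{th:mono}) is that an interpolator preserving
monotonicity has at least $e$ pieces, and that the only ones with exactly $e$ are
the Choquet integral and its reflections. Our second result
(Theorem~\ref{th:sqrt}) is that without monotonicity the minimum lies between
$(2\pi)^{-n/2}\sqrt e$ and $120^n\sqrt e$. Thus, when $e^{1/n}$ is large,
monotonicity essentially squares the number of pieces. The upper bound comes from
simplices that need not meet face to face, so the interpolator may be
discontinuous. It is continuous for products of chains. What allows us to treat
every lattice is a decomposition theorem for linear extensions
(Theorem~\ref{th:tower}).

Several of our tools have classical sources. The boxes in
Section~\ref{sec:lower} come from Stanley's transfer map \cite{sta86}, and are
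used in the spirit of Kahn and Kim \cite{kaki95}. Lemma~\ref{lem:select} is the
standard fact that a vertex of a Minkowski sum determines its summands (compare
\cite{pos09}). Our towers give special dismantlable lattices in the sense of
Rival \cite{riv74}. Lemma~\ref{lem:random} is a discrete counterpart of the count
of Poisson--Delaunay cells \cite{scwe08}, and an integral of the same type occurs
in the work of Edelman and Kostlan \cite{edko95}.

Section~\ref{sec:prel} fixes the notation. Sections~\ref{sec:mono}
and~\ref{sec:free} deal with monotone and with arbitrary interpolators.
Section~\ref{sec:appl} applies the results to $k$-ary capacities and bipolar
structures.

\section{Preliminaries}\label{sec:prel}
\subsection{Lattices and geometric realizations}
Let $L$ be a finite distributive lattice, $J$ its poset of join-irreducible
elements, and $n:=|J|\geq1$. By Birkhoff's theorem we identify $L$ with the set
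of downsets of $J$. The \emph{geometric realization} $\C(J)$ is the polytope of
nonincreasing maps $f:J\to[0,1]$. Its vertices are the indicator functions $1_X$,
$X\in L$.

We write $e(J)$ for the number of linear extensions of $J$, which is the number
of maximal chains of $L$. The maps that are nonincreasing along a given linear
extension form a simplex of volume $1/n!$. These simplices make up the
\emph{natural triangulation} \cite{sta86,kos98}, so that
\begin{equation}\label{eq:vol}
\vol\C(J)=\frac{e(J)}{n!}.
\end{equation}

Let $m$ be the number of connected components of $J$. The \emph{complemented}
elements of $L$ are the $2^m$ unions of components. For such an element $Z$, let
$J^Z$ be the poset $J$ with its order reversed on $Z$. Let $f^Z$ be equal to
$1-f$ on $Z$ and to $f$ elsewhere. The map $f\mapsto f^Z$ is an isometry of
$\C(J)$ onto $\C(J^Z)$, hence $e(J^Z)=e(J)$.

For a poset $P$, we denote by $\widehat P$ the poset obtained by adding a least
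element $\hat0$ and a greatest element $\hat1$. Maps in $\C(P)$ are extended by
$f(\hat0):=1$ and $f(\hat1):=0$. Linear orders on $P$ are extended by putting
$\hat0$ first and $\hat1$ last.

\subsection{Interpolators and their pieces}
\begin{definition}
An \emph{interpolator} on $L$ is a family $w=(w_X)_{X\in L}$ of nonnegative
functions on $\C(J)$ such that
\begin{equation}\label{eq:bary}
\sum_{X\in L}w_X(f)=1,\qquad \sum_{X\in L}w_X(f)\,1_X=f\qquad(f\in\C(J)).
\end{equation}
It extends $F:L\to\R$ to $\overline F(f):=\sum_Xw_X(f)F(X)$. It is
\emph{monotone} if $\overline F$ is nondecreasing for the pointwise order
whenever $F$ is isotone.
\end{definition}
Since the $1_X$ are extreme points, $\overline F(1_X)=F(X)$. We often view $w(f)$
as the law $\PP_f$ of a random downset $X$, with $\PP_f(j\in X)=f(j)$.

\begin{definition}
An interpolator $w$ is \emph{piecewise linear} if $\C(J)$ is a finite union of
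$n$-dimensional polytopes, on the interior of each of which $w$ is affine. A
\emph{piece} of $w$ is an affine map $\omega:\R^J\to\R^L$ that agrees with $w$ on
some nonempty open set. The number of pieces is denoted by $p(w)$.
\end{definition}
An affine map used on several regions is counted once. The \emph{range} of an
affine map $\omega$ is
\[
R(\omega):=\{f\mid \omega_X(f)\geq0\text{ for all }X\}.
\]
A piece satisfies (\ref{eq:bary}) on all of $\R^J$. Hence the ranges of the
pieces are $n$-dimensional polytopes contained in $\C(J)$, and they cover
$\C(J)$.

A \emph{dissection} of $\C(J)$ is a covering by $n$-simplices with disjoint
interiors, whose vertices are vertices of $\C(J)$. It is a \emph{triangulation}
if the simplices meet face to face. Barycentric coordinates turn a dissection
into an interpolator with one piece per simplex (on common boundaries, choose any
of the simplices). For a triangulation this interpolator is continuous.

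\begin{definition}
For a complemented element $Z$, the \emph{reflected Choquet integral} $w^Z$ is
the interpolator for which $w^Z(f)$ is the law of
\[
\{j\notin Z\mid f(j)>t\}\cup\{j\in Z\mid f(j)>1-t\},
\]
where $t$ is uniform on $[0,1]$.
\end{definition}
For $Z=\varnothing$ this is the Choquet integral, that is, the natural extension
of \cite{grla08}. Each $w^Z$ is monotone, because the above set increases with
$f$. It is affine wherever the coordinates of $f^Z$ are in a fixed order, so
$p(w^Z)\leq e(J)$. At $f\equiv\frac12$ it gives weight $\frac12$ to $Z$ and to
$J\setminus Z$. As $w^Z=w^{J\setminus Z}$, there are exactly $2^{m-1}$ reflected
Choquet integrals.

\begin{quote}
\textbf{Example 1:} Let $L$ be Boolean, so that $\C(J)=[0,1]^n$ and $e(J)=n!$.
There is one reflected Choquet integral for each long diagonal of the cube. For
$n=3$, the tetrahedron spanned by $\{1\},\{2\},\{3\},\{1,2,3\}$ and the four
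remaining corners form a triangulation with five simplices. Take $F(X)=1$ if $X$
meets $\{1,2\}$, and $F(X)=0$ otherwise. On the central tetrahedron
\[
\overline F(f)=\tfrac12\big(1+f(1)+f(2)-f(3)\big),
\]
so this interpolator is not monotone. $\Box$
\end{quote}

\section{Monotone interpolation}\label{sec:mono}
\subsection{Marginals}
For $A\subseteq J$, the \emph{marginal} $w^A$ is given by
$w^A_Y:=\sum_{X\cap A=Y}w_X$ for $Y\subseteq A$. We use the same notation for
affine maps, and give weight $0$ to subsets that are not downsets.

\begin{lemma}\label{lem:marg}
Let $w$ be a monotone interpolator.
\begin{itemize}
\item[(i)] The map $w$ is continuous, and $w^A(f)$ depends only on the
restriction of $f$ to $A$.
\item[(ii)] If $j,k$ lie in the same component of $J$, then
$\PP_f(j,k\in X)=\min(f(j),f(k))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $F:L\to[0,1]$ depend only on $X\cap A$. Both functions
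$|X\cap A|\pm F(X)$ are isotone, so both functions
$\sum_{j\in A}f(j)\pm\overline F(f)$ are nondecreasing. Comparing $f$ and $g$
with $f\wedge g\in\C(J)$ gives
\[
|\overline F(f)-\overline F(g)|\leq\sum_{j\in A}|f(j)-g(j)|.
\]
Apply this to the indicator function of $X\cap A=Y$.

(ii) Assume $t:=f(j)\leq f(k)$. Under the law attached to the constant function
$t$, two comparable elements define nested events of equal probability. Hence
almost surely $X$ contains all of a component or none of it, and contains both
$j$ and $k$ with probability $t$. By (i), $\PP_{f\wedge t}(j,k\in X)=t$ as well.
Monotonicity gives $\PP_f(j,k\in X)\geq t$, and the reverse inequality holds
because $\PP_f(j\in X)=t$.
\end{proof}

\subsection{The volume of a range}
The next lemma bounds the size of the region on which a single affine formula can
be used. The total weight is left free for the sake of the induction.

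\begin{lemma}\label{lem:vol}
Let $\omega=(\omega_X)_{X\subseteq\{1,\ldots,n\}}$ be an affine map on $\R^n$
such that
\begin{itemize}
\item[(a)] $\sum_X\omega_X$ is a constant $s$;
\item[(b)] for each $k$, the marginal $\omega^{\{1,\ldots,k\}}$ depends only on
$f(1),\ldots,f(k)$;
\item[(c)] for each $k$, the difference $\sum_{X\ni k}\omega_X(f)-f(k)$ is
constant.
\end{itemize}
Then $\vol R(\omega)\leq\max(s,0)^n/n!$.

Suppose moreover that $n\geq2$, $s=1$ and equality holds, and put
$\omega':=\omega^{\{1,\ldots,n-1\}}$. Then the projection of $R(\omega)$ on the
first $n-1$ coordinates is $R(\omega')$, and its volume is $1/(n-1)!$.
\end{lemma}
\begin{proof}
For $n=1$, the range is defined by $0\leq\omega_{\{1\}}\leq s$, and
$\omega_{\{1\}}$ has slope $1$.

Let $n\geq2$. For $Y\subseteq\{1,\ldots,n-1\}$, let $\nu_Y$ be the coefficient of
$f(n)$ in $\omega_{Y\cup\{n\}}$. By (c), $\sum_Y\nu_Y=1$. For $f'\in\R^{n-1}$,
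let $\lambda(f')$ be the length of the fibre of $R(\omega)$ over $f'$. On this
fibre,
\[
0\leq\omega_{Y\cup\{n\}}\leq\omega'_Y(f'),
\]
and the upper bound does not depend on $f(n)$, by (b). Therefore, for $t\geq0$,
\[
\lambda(f')>t\quad\Longrightarrow\quad
\omega'_Y(f')-t\nu_Y\geq0\ \text{ for all }Y.
\]
The map $\omega'-t\nu$ differs from $\omega'$ by a constant vector. It thus
satisfies (a), (b) and (c) in dimension $n-1$, with total weight $s-t$. By
induction,
\begin{align*}
\vol R(\omega)&=\int_0^\infty\vol\{f'\mid\lambda(f')>t\}\,dt\\
&\leq\int_0^\infty\frac{\max(s-t,0)^{n-1}}{(n-1)!}\,dt=\frac{\max(s,0)^n}{n!}.
\end{align*}

If equality holds with $s=1$, the integrands agree almost everywhere. Letting $t$
tend to $0$, we see that the projection has volume at least $1/(n-1)!$. It is a
polyhedron contained in $R(\omega')$, whose volume is at most $1/(n-1)!$. Hence
the two coincide.
\end{proof}

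\begin{quote}
\textbf{Example 1 (ctd):} Equality is not confined to simplices. Linearizing the
weights of the multilinear extension at the centre of the cube gives
\[
\omega_X(f)=2^{-n}\Big(1+\sum_j(2\cdot1_X(j)-1)(2f(j)-1)\Big).
\]
This map uses all $2^n$ vertices. Its range is the cross-polytope
$\sum_j|f(j)-\frac12|\leq\frac12$, whose volume is again $1/n!$. $\Box$
\end{quote}

\subsection{Optimality of the Choquet integral}
\begin{theorem}\label{th:mono}
Let $w$ be a monotone piecewise linear interpolator on a finite distributive
lattice $L$. Then $p(w)\geq e(J)$, with equality if and only if $w$ is a
reflected Choquet integral.
\end{theorem}
\begin{proof}
By (\ref{eq:bary}) and Lemma~\ref{lem:marg}(i), every piece satisfies the
assumptions of Lemma~\ref{lem:vol} with $s=1$, for every numbering of $J$. The
ranges cover $\C(J)$ and have volume at most $1/n!$, so $p(w)\geq e(J)$ by
(\ref{eq:vol}). In particular $p(w^Z)=e(J)$.

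Assume now that $p(w)=e(J)$. For each piece $\omega$, the closed set where
$w=\omega$ is contained in $R(\omega)$. These sets cover $\C(J)$, so each has
volume exactly $1/n!$. Hence $\vol R(\omega)=1/n!$, and $w=\omega$ on all of
$R(\omega)$.

We first determine the marginal on a pair $A=\{j,k\}$ of elements in different
components. The projection of $\C(J)$ on these coordinates is the unit square.
Number $J$ starting with $j,k$, and apply the second part of Lemma~\ref{lem:vol}
repeatedly. The projection of each $R(\omega)$ is then the convex polygon
$R(\omega^A)$, which has area $\frac12$ and on which $w^A=\omega^A$. If two of
these polygons share an interior point, their affine maps agree on an open set,
and the polygons coincide. So there are exactly two polygons, separated by a line
through the centre of the square.

Let $c(s,t)$ be the value of $\PP_f(j,k\in X)$ when $f(j)=s$ and $f(k)=t$. From
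\[
\max(s+t-1,0)\leq c(s,t)\leq\min(s,t)
\]
we get $c(s,t)=st$ on the boundary of the square. Suppose that the line is not a
diagonal. Exchanging $j$ and $k$ if necessary, one polygon contains the side
$s=0$ and segments of the sides $t=0$ and $t=1$. On this polygon $c$ is affine
and vanishes on two nonparallel segments, so it is zero. This contradicts
$c(s,1)=s$. The line is thus a diagonal, and the values at the corners give
\[
c(s,t)=\min(s,t)\qquad\text{or}\qquad c(s,t)=\max(s+t-1,0).
\]
Call the pair \emph{positive} in the first case and \emph{negative} in the
second. Pairs within a component are positive by Lemma~\ref{lem:marg}(ii).

Choose a downset $Z$ of positive weight at $f\equiv\frac12$. At this point,
almost surely, $X$ contains exactly one element of each negative pair, and both
or neither element of each positive pair. Hence a pair is negative if and only if
exactly one of its elements is in $Z$. In particular $Z$ is complemented.

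Finally, let $f$ be arbitrary. Let $B_j$ be the event $j\in X$ if $j\notin Z$,
and the event $j\notin X$ if $j\in Z$. Then $\PP_f(B_j)=f^Z(j)$, and the two
formulas for $c$ say that any two events $B_j$ are nested, up to a null set. The
joint law of nested events is determined by their probabilities. Since $w^Z(f)$
has the same two properties, $w=w^Z$.
\end{proof}

The theorem also settles the question of uniqueness for parsimony in its original
sense, which counts the vertices used at a point.

\begin{corollary}
A monotone interpolator with at most $n+1$ nonzero weights at every point is a
reflected Choquet integral.
\end{corollary}
\begin{proof}
Let $f$ lie on no hyperplane spanned by vertices. The vertices with nonzero
weight at $f$ then span an $n$-simplex $\sigma$ containing $f$ in its interior.
Consider the set of interior points of $\sigma$ at which $w$ is given by the
barycentric coordinates of $\sigma$. By continuity it is relatively closed. It is
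also open, since the $n+1$ weights stay positive nearby and no other weight can
appear. So $w$ is given by these coordinates on all of $\sigma$. The simplices
found in this way form a dissection. Each has integer vertices, hence volume at
least $1/n!$. Thus $p(w)\leq e(J)$, and Theorem~\ref{th:mono} applies.
\end{proof}

\begin{quote}
\textsc{Remark} 1: The inequality in Theorem~\ref{th:mono} uses monotonicity only
through condition (b) of Lemma~\ref{lem:vol}, for one numbering of $J$. In
particular it holds for every piecewise linear interpolator that ignores
irrelevant criteria, meaning that $\overline F$ depends only on $f|_A$ whenever
$F$ depends only on $X\cap A$.
\end{quote}

\section{Interpolation without monotonicity}\label{sec:free}
\subsection{A lower bound}\label{sec:lower}
We use the following case of Berwald's inequality \cite{ber47}. If $\phi$ is a
nonnegative concave function on a convex body in $\R^n$, then, for the uniform
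distribution on the body,
\begin{equation}\label{eq:berwald}
\Var\phi\leq\frac{n}{n+2}\,(\E\phi)^2.
\end{equation}

\begin{proposition}\label{prop:lower}
Every piecewise linear interpolator satisfies
$p(w)\geq(2\pi)^{-n/2}\sqrt{e(J)}$.
\end{proposition}
\begin{proof}
Let $\omega$ be a piece and let $f$ be uniform on $R:=R(\omega)$. Put $g:=\E f$
and $q_X:=\E\,\omega_X(f)$. We omit the downsets with $q_X=0$, for which
$\omega_X$ vanishes on $R$. Under the law $q$, the vector $1_X$ has mean $g$. Its
covariance matrix $\Sigma$ is positive definite, because the remaining vertices
have $R$ in their convex hull.

We have $f-g=\sum_X(\omega_X(f)-q_X)(1_X-g)$. For every vector $a$, the
Cauchy--Schwarz inequality gives
\[
\langle a,f-g\rangle^2\leq\langle a,\Sigma a\rangle
\sum_X\frac{(\omega_X(f)-q_X)^2}{q_X}.
\]
Taking $a=\Sigma^{-1}(f-g)$, averaging, and using (\ref{eq:berwald}), we obtain
\[
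\E\,\|\Sigma^{-1/2}(f-g)\|^2\leq\sum_X\frac{\Var\omega_X}{q_X}\leq\frac n{n+2}.
\]
Among sets of given volume, the centred ball minimizes the mean squared norm, and
for the unit ball this mean is $n/(n+2)$. Hence
\begin{equation}\label{eq:ball}
\vol R\leq\frac{\pi^{n/2}}{\Gamma(n/2+1)}\sqrt{\det\Sigma}
\leq\frac{(2\pi)^{n/2}}{\sqrt{n!}}\sqrt{\det\Sigma},
\end{equation}
where we used $n!\leq2^n\Gamma(n/2+1)^2$.

For $j\in J$, choose $j^*<j$ in $\widehat J$ with $g(j^*)$ minimal. The variables
$1_X(j^*)-1_X(j)$ take values in $\{0,1\}$, so their variances are at most their
means $g(j^*)-g(j)$. They are obtained from $1_X$ by a triangular substitution of
determinant $\pm1$. By Hadamard's inequality,
\[
\det\Sigma\leq\prod_{j\in J}\big(g(j^*)-g(j)\big).
\]
The right side is the volume of the box $\prod_j[g(j),g(j^*)]$. This box lies in
$\C(J)$, since $i<j$ implies $g(j^*)\leq g(i)$. Thus $\det\Sigma\leq e(J)/n!$,
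and (\ref{eq:ball}) gives $\vol R\leq(2\pi)^{n/2}\sqrt{e(J)}/n!$. The ranges
cover $\C(J)$, so the result follows from (\ref{eq:vol}).
\end{proof}

\subsection{Decomposition of a poset into towers}
In a general poset, an element is constrained by many others at once. We show
that, at a cost only exponential in $n$, one can reduce to posets in which each
element is placed between just two earlier ones.

\begin{definition}
The empty poset is a \emph{tower}. A nonempty poset $Q$ is a \emph{tower} if it
is obtained from a tower $Q'$ with $|Q'|\leq|Q|/2$ as follows. For each new
element $i$, choose $l(i)<u(i)$ in $\widehat{Q'}$ and add the relations
$l(i)<i<u(i)$. Then take the transitive closure.
\end{definition}

\begin{lemma}\label{lem:select}
Let $A_1,\ldots,A_r$ be nonempty subsets of a set with $s+1$ elements. As $\prec$
runs over the linear orders on this set, the sequence
$(\max_\prec A_1,\ldots,\max_\prec A_r)$ takes at most $\binom{r+s}{r}$ values.
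The same holds for minima.
\end{lemma}
\begin{proof}
There are $\binom{r+s}r$ multisets of size $r$, so it suffices to show that the
sequence is determined by the multiset of its terms. Suppose that $\prec$ and
$\prec'$ give the same multiset. For each $i$, the $\prec$-rank of
$\max_{\prec'}A_i$ is at most that of $\max_\prec A_i$. The two sums of ranks are
equal, so equality holds for every $i$.
\end{proof}

\begin{theorem}\label{th:tower}
For every poset $P$ with $n$ elements, there are at most $64^n$ towers on the
same ground set whose sets of linear extensions partition the set of linear
extensions of $P$.
\end{theorem}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Fix a list of the elements
of $P$ in which $k$ comes before $j$ whenever $j<k$. To each linear extension
$\prec$ of $P$ we attach a triple $(I,l,u)$, in two steps.

\emph{First step.} Go through the list, starting with no element marked. Skip
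each marked element. When an unmarked element $i$ is reached, put it in $I$, set
\[
l(i):=\max\nolimits_\prec\{j\in\widehat P\mid j<i\},
\]
and mark $l(i)$ unless it is $\hat0$. The element marked comes after $i$ in the
list, so it never enters $I$. Thus $S:=P\setminus I$ is the set of marked
elements. Each element of $I$ marks at most one of them, whence $|S|\leq n/2$. By
Lemma~\ref{lem:select}, applied to the $n$ sets $\{j\in\widehat P\mid j<i\}$,
this step has at most $\binom{2n}n\leq4^n$ outcomes.

Put $\widehat S:=S\cup\{\hat0,\hat1\}$. For $k\in\widehat P$, let $k^-:=l(k)$ if
$k\in I$, and $k^-:=k$ otherwise. Then $k^-\in\widehat S$.

\emph{Second step.} For $i\in I$, set
\[
u(i):=\min\nolimits_\prec\{k^-\mid k\in\widehat P,\ i<k\}.
\]
The sets involved depend only on the outcome of the first step. They do not
contain $\hat0$, since $i<k$ implies $i\preceq k^-$. By Lemma~\ref{lem:select},
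there are at most $\binom{|I|+|S|}{|I|}\leq2^n$ possibilities for $u$. For
$j\in\widehat P$, let $j^+:=u(j)$ if $j\in I$, and $j^+:=j$ otherwise. Again
$j^+\in\widehat S$.

The linear extensions are thereby partitioned into at most $8^n$ classes. Fix a
triple $(I,l,u)$ that occurs. The first step consults $\prec$ only to find $l(i)$
for $i\in I$. So a linear order $\prec$ on $P$ is in the class of this triple if
and only if, for all $j<k$ in $\widehat P$,
\begin{equation}\label{eq:class}
j\prec k,\qquad j\preceq l(k)\ \text{ if }k\in I,\qquad
u(j)\preceq k^-\ \text{ if }j\in I.
\end{equation}
We claim that this is equivalent to the two conditions
\begin{align}
l(i)\prec i\prec u(i)&\qquad\text{for all }i\in I,\label{eq:between}\\
j^+\preceq k^-&\qquad\text{for all }j<k\text{ in }\widehat P.\label{eq:rest}
\end{align}
Assume (\ref{eq:class}). Its first two conditions give $j\preceq k^-$ for all
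$j<k$. This is (\ref{eq:rest}) when $j\notin I$, and the third condition is
(\ref{eq:rest}) when $j\in I$. For $i\in I$ we have $l(i)<i$, and $u(i)=k^-$ for
some $k>i$, so $l(i)\prec i\preceq u(i)$. As $u(i)\notin I$, we get
(\ref{eq:between}). Conversely, (\ref{eq:between}) and (\ref{eq:rest}) give
$j\preceq j^+\preceq k^-\preceq k$ for all $j<k$, which contains all of
(\ref{eq:class}).

The conditions (\ref{eq:rest}), together with $l(i)\prec u(i)$ for $i\in I$,
involve only $\widehat S$. Some linear order satisfies them, so they generate a
partial order $P'$ on $S$. The class consists of the linear orders that restrict
to a linear extension of $P'$ and satisfy (\ref{eq:between}). By induction, the
linear extensions of $P'$ are partitioned by at most $64^{n/2}=8^n$ towers $Q'$.
Each $Q'$ extends $P'$, so $l(i)<u(i)$ in $\widehat{Q'}$. Inserting every
$i\in I$ between $l(i)$ and $u(i)$ therefore yields a tower, and the towers so
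obtained partition the class. In total there are at most $8^n\cdot8^n$ towers.
\end{proof}

\begin{quote}
\textbf{Example 2:} Let $P$ consist of $a,b,c,d$, with both $a$ and $b$ below
both $c$ and $d$. If $a\prec b$, the first step gives $l(c)=l(d)=b$,
$l(a)=\hat0$ and $S=\{b\}$. The second gives $u(a)=b$ and $u(c)=u(d)=\hat1$. The
resulting tower has $a<b<c$ and $b<d$. Exchanging $a$ and $b$ gives the other
one. $\Box$
\end{quote}

\subsection{Triangulation of a tower}
Let $V$ be the vertex set of an $n$-dimensional polytope in $\R^n$. For
$a\in\R^n$, let $\mu_a$ be the law on $V$ proportional to
$\exp\langle a,v\rangle$, and let $\Sigma_a$ be its covariance matrix.

\begin{lemma}\label{lem:random}
The polytope has a triangulation with vertices in $V$ whose number of simplices
is at most
\[
\sqrt{n!}\int_{\R^n}\sqrt{\det\Sigma_a}\,da.
\]
\end{lemma}
\begin{proof}
Give the points of $V$ independent heights $h_v$, with
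$\PP(h_v>y)=\exp(-\exp y)$. Almost surely, the lower facets of the convex hull of
the points $(v,h_v)$ are simplices, and their projections form a triangulation
$T$ \cite[Chapter 2]{drs10}.

Let $\sigma\subseteq V$ consist of $n+1$ affinely independent points, and let
$D(\sigma)$ be the absolute value of the determinant of the vectors $(1,v)$,
$v\in\sigma$. Let $\ell(v)=\langle a,v\rangle+b$ be the affine function that
agrees with the heights on $\sigma$. Then $\sigma\in T$ if and only if
$h_v>\ell(v)$ for all $v\notin\sigma$. The linear map sending $(a,b)$ to the
heights on $\sigma$ has Jacobian $D(\sigma)$. Hence
\begin{align*}
\PP(\sigma\in T)
&=D(\sigma)\int_{\R^n}\int_{\R}
\exp\Big(\sum_{v\in\sigma}\ell(v)-\sum_{v\in V}\exp\ell(v)\Big)\,db\,da\\
&=n!\,D(\sigma)\int_{\R^n}\prod_{v\in\sigma}\mu_a(v)\,da,
\end{align*}
the inner integral being a Gamma integral. Summing over $\sigma$ gives
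\[
\E|T|=\frac1{n+1}\int_{\R^n}\E\,D(v_0,\ldots,v_n)\,da,
\]
where $v_0,\ldots,v_n$ are independent with law $\mu_a$. By the Cauchy--Binet
formula, $\E D^2$ is $(n+1)!$ times the determinant of the second moment matrix
of $(1,v)$, and this determinant equals $\det\Sigma_a$. So
$\E D\leq\sqrt{(n+1)!\det\Sigma_a}$, and some outcome $T$ satisfies the bound.
\end{proof}

\begin{proposition}\label{prop:tower}
If $Q$ is a tower with $n\geq1$ elements, then $\C(Q)$ has a triangulation with
at most $15^n\sqrt{e(Q)}$ simplices.
\end{proposition}
\begin{proof}
Give level $0$ to the elements inserted last, level $1$ to those inserted just
before, and so on. The number $n_k$ of elements of level $k$ is at most
$n2^{-k}$. Each of $l(i)$ and $u(i)$ is $\hat0$, $\hat1$, or an element of higher
level than $i$.

For $t\in(0,1)^Q$, build a random vertex $x$ of $\C(Q)$ by decreasing levels,
starting from $x_{\hat0}=1$ and $x_{\hat1}=0$. Using an independent coin for each
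$i$, set $x_i:=x_{l(i)}$ with probability $t_i$, and $x_i:=x_{u(i)}$ otherwise.
Every vertex $x$ occurs, with probability
\[
\prod_{i\in Q}t_i^{\,x_i-x_{u(i)}}(1-t_i)^{\,x_{l(i)}-x_i}.
\]
This law is $\mu_a$, where
\[
a_i=\log\frac{t_i}{1-t_i}+\sum_{j:\,l(j)=i}\log(1-t_j)-\sum_{j:\,u(j)=i}\log t_j.
\]
The sums involve only elements of lower level than $i$. So $t\mapsto a$ is a
triangular diffeomorphism of $(0,1)^Q$ onto $\R^Q$, with Jacobian
$\prod_i(t_i(1-t_i))^{-1}$.

Put $W_i(t):=\PP(x_{l(i)}=1,\ x_{u(i)}=0)$ and $W:=\prod_iW_i$. The variable
\[
x_i-t_ix_{l(i)}-(1-t_i)x_{u(i)}
\]
has conditional mean zero given all earlier coins, and variance $W_it_i(1-t_i)$.
These variables are therefore uncorrelated. They come from $x$ by a triangular
substitution of determinant $1$, so $\det\Sigma_a=W\prod_it_i(1-t_i)$.
Consequently
\begin{equation}\label{eq:fisher}
\int_{\R^Q}\sqrt{\det\Sigma_a}\,da
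=\int_{(0,1)^Q}\sqrt{W(t)}\prod_i\frac{dt_i}{\sqrt{t_i(1-t_i)}}
\leq\pi^n\sqrt{\sup W}.
\end{equation}
The mean $f$ of $x$ satisfies $f(i)=t_if(l(i))+(1-t_i)f(u(i))$. Thus $t\mapsto f$
is a triangular diffeomorphism onto the interior of $\C(Q)$, with Jacobian $W$,
and
\begin{equation}\label{eq:intW}
\int_{(0,1)^Q}W(t)\,dt=\frac{e(Q)}{n!}.
\end{equation}

It remains to compare the supremum of $W$ with its integral. Call $j\in Q$ an
\emph{ancestor} of $i$ if it is reached from $i$ by one or more applications of
$l$ and $u$. Let $d_j$ be the number of elements having $j$ as an ancestor. The
event defining $W_i$ is determined by the coins of the ancestors of $i$. Hence
$W$ is a nonnegative combination of products
$\prod_jt_j^{b_j}(1-t_j)^{d_j-b_j}$. For $0\leq y\leq1$ we have
\[
y^b(1-y)^{d-b}\leq\binom db^{-1}=(d+1)\int_0^1z^b(1-z)^{d-b}\,dz,
\]
and therefore $\sup W\leq\prod_j(1+d_j)\int W$.

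Elements of level $0$ have $d_j=0$. Let $k\geq1$. Each application of $l$ or $u$
that stays in $Q$ raises the level. So the words in $l,u$ leading from a given
element to level $k$ have length at most $k$, and none extends another. There are
thus at most $2^k$ of them, and the $d_j$ of level $k$ sum to at most $n2^k$. By
the inequality of arithmetic and geometric means, and since $(1+c/y)^y$ increases
with $y$, each nonempty level $k$ satisfies
\[
\prod_{j\text{ of level }k}(1+d_j)\leq\Big(1+\frac{n2^k}{n_k}\Big)^{n_k}
\leq(1+4^k)^{n2^{-k}}\leq\Big(\frac54\cdot4^k\Big)^{n2^{-k}}.
\]
The product of the last expression over $k\geq1$ is $20^n$. By (\ref{eq:intW}),
$\sup W\leq20^ne(Q)/n!$. Now (\ref{eq:fisher}) and Lemma~\ref{lem:random} give at
most $(\pi\sqrt{20})^n\sqrt{e(Q)}$ simplices, and $\pi\sqrt{20}<15$.
\end{proof}

\subsection{The square-root law}
\begin{theorem}\label{th:sqrt}
Let $L$ be a finite distributive lattice with $n$ join-irreducible elements. The
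minimum of $p(w)$ over all piecewise linear interpolators on $L$, continuous or
not, satisfies
\[
(2\pi)^{-n/2}\sqrt{e(J)}\ \leq\ \min_wp(w)\ \leq\ 120^n\sqrt{e(J)}.
\]
The same bounds hold for the least number of simplices in a dissection of
$\C(J)$.
\end{theorem}
\begin{proof}
A dissection yields an interpolator, so Proposition~\ref{prop:lower} gives both
lower bounds, and it suffices to construct a small dissection. Let
$Q_1,\ldots,Q_r$ be the towers given by Theorem~\ref{th:tower} for $J$. The
polytopes $\C(Q_i)$ partition the simplices of the natural triangulation of
$\C(J)$, and their vertices are vertices of $\C(J)$. Triangulate each of them by
Proposition~\ref{prop:tower}. Since $\sum_ie(Q_i)=e(J)$ and $r\leq64^n$, the
number of simplices is at most
\[
15^n\sum_{i=1}^r\sqrt{e(Q_i)}\leq15^n\sqrt{r\,e(J)}\leq120^n\sqrt{e(J)}.\qedhere
\]
\end{proof}

\begin{quote}
\textsc{Remark} 2: Along any sequence of lattices with $e(J)^{1/n}\to\infty$, the
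minimum is $e(J)^{1/2+o(1)}$. For dissections, an exponential factor in the upper
bound cannot be avoided. If $J$ consists of two disjoint chains with $n/2$
elements each, then $\C(J)$ is a product of two simplices. All $n$-simplices
spanned by its vertices have volume $1/n!$ \cite[Section 6.2]{drs10}, so every
dissection has $e(J)=\binom n{n/2}$ simplices.
\end{quote}

\section{Application: $k$-ary capacities and bipolar structures}\label{sec:appl}
\subsection{The unipolar case}
Consider $m$ criteria, each with $k\geq2$ reference levels, so that
$L=\{0,\ldots,k-1\}^m$ as in \cite[Section 4]{grla08}. The poset $J$ consists of
$m$ disjoint chains with $k-1$ elements each. Hence
\[
n=m(k-1),\qquad e(J)=\frac{n!}{((k-1)!)^m},\qquad (m/3)^n\leq e(J)\leq m^n.
\]

\begin{proposition}\label{prop:kary}
On $\{0,\ldots,k-1\}^m$, the least number of pieces of a monotone piecewise
linear interpolator is $n!/((k-1)!)^m$. For continuous piecewise linear
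interpolators, it lies between $(6\pi)^{-n/2}m^{n/2}$ and $15^nm^{n/2}$.
\end{proposition}
\begin{proof}
The first statement is Theorem~\ref{th:mono}, and the lower bound in the second
follows from Proposition~\ref{prop:lower}. Remove from each chain of $J$ the
elements in odd positions. At most half of the elements remain, they again form
disjoint chains, and each removed element can be reinserted between its two
neighbours. By induction $J$ is itself a tower, so Proposition~\ref{prop:tower}
provides a triangulation.
\end{proof}

\subsection{The bipolar case}
The bipolar extension $\widetilde L$ is the set of pairs of disjoint downsets of
$J$. It is a \emph{regular mosaic} if each component of $J$ has a least element.
Its geometric realization \cite[Section 3.2]{grla08} is then the union of the
$2^m$ tiles
\[
\C_Z:=\{f\mid\ |f|\in\C(J),\ f\leq0\text{ on }Z,\ f\geq0\text{ on }J\setminus Z\},
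\]
where $Z$ is complemented. The translation $f\mapsto f+1_Z$ identifies $\C_Z$,
with its pointwise order, with $\C(J^Z)$.

A \emph{bipolar interpolator} consists of one interpolator on each tile, these
agreeing on intersections. It is monotone, or piecewise linear, if it is so on
each tile, and its pieces are counted tile by tile.

\begin{proposition}
Let $\widetilde L$ be a regular mosaic. A monotone piecewise linear bipolar
interpolator has at least $2^me(J)$ pieces, and the natural extension of
\cite{grla08} attains this bound. If neither monotonicity nor continuity is
required, the least number of pieces lies between $2^m(2\pi)^{-n/2}\sqrt{e(J)}$
and $2^m120^n\sqrt{e(J)}$.
\end{proposition}
\begin{proof}
Since $e(J^Z)=e(J)$, the lower bounds follow from Theorems~\ref{th:mono}
and~\ref{th:sqrt}, applied to each tile.

Given an interpolator $w$ on $L$ and $f\in\C_Z$, assign the weight $w_X(|f|)$ to
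the vertex $1_{X\setminus Z}-1_{X\cap Z}$. A downset of positive weight is
contained in the support of $f$, so the result does not depend on the tile
containing $f$. This defines a bipolar interpolator with $2^mp(w)$ pieces, and
Theorem~\ref{th:sqrt} gives the last bound. When $w$ is the Choquet integral, we
obtain the natural extension of \cite{grla08}. After translation, its restriction
to $\C_Z$ is the reflected Choquet integral $w^Z$ on $\C(J^Z)$, which is
monotone.
\end{proof}

\begin{quote}
\textbf{Example 1 (end):} For capacities on $n$ criteria, every monotone
piecewise linear interpolator has at least $n!$ pieces, and exactly $2^{n-1}$ of
them have no more. For bicapacities the minimum is $2^nn!$, and it is attained by
the Choquet integral for bicapacities. $\Box$
\end{quote}

\section{Concluding remarks}
Among piecewise linear interpolators that preserve monotonicity, the Choquet
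integral has the fewest pieces on every finite distributive lattice, and this
property determines it up to reflections. This gives a precise basis to the
definition by parsimony adopted in \cite{grla08}. Monotonicity is essential:
without it, dissections reduce the number of pieces to its square root, up to a
factor exponential in the dimension.

We have not proved that the upper bound of Theorem~\ref{th:sqrt} can be reached
by a continuous interpolator on every lattice. Our argument gives this when $J$
is a tower, but the polytopes produced by Theorem~\ref{th:tower} need not meet
face to face. It remains open whether every $\C(J)$ has a triangulation with
$2^{O(n)}\sqrt{e(J)}$ simplices. We have made no attempt to optimize the
constants $15$, $64$ and $120$.

\end{document}
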